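# The Minimax Rate of Two-Sample Testing for Compositional Counts, and the Price of Rarefying

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositions are often observed only through multinomial counts, whose totals (depths) vary between subjects. We determine, up to constant factors, the smallest Wasserstein distance at which two distributions of compositions can be distinguished from such counts. The result holds for every list of depths and places no condition on the distributions, so zeros, atoms and unbounded densities are allowed. It covers the 1-Wasserstein distance for six or more parts, and concave transport costs in every dimension. A locally studentized statistic built from reflection-invariant spherical harmonics attains the rate and has finite-sample level without permutations. The rate involves two resolutions: samples too shallow to see the difference between the groups can still improve it polynomially. As a consequence, we find the worst-case price of rarefying to a common depth. With the best depth and the best test, a separation $\varepsilon$ can deteriorate to $\varepsilon^{6/7}$, and up to a logarithmic factor it never deteriorates further.

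## 1. Introduction

Li, Reed & Kim (2026) compare two samples of compositions by mapping the simplex to a sphere and studentizing a spherical harmonics energy distance. Their aim is a nonparametric test that accommodates zeros and needs no resampling. They state a Gaussian null limit for directly observed compositions with a continuous density.

In their compositional simulations and their microbiome application, however, the data are counts. Each subject supplies a *library* of reads, and the number of reads is its *depth*. If depths differ between the groups, the observed proportions can have different laws even when the underlying compositions have the same law. A standard remedy is *rarefying*: choose one depth, discard the shallower libraries, and subsample the others. McMurdie & Holmes (2014) criticized this practice as wasteful, whereas Weiss et al. (2017) found it useful against depth artifacts. Hong et al. (2022) studied the trade-off between its validity and its efficiency, and Li (2026) develops rarefying with several depths. To know how much is lost, one must know what the best test can detect from the full data.

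Two neighboring problems are understood. For directly observed data in dimension $d\ge5$, with $n$ observations per group, the 1-Wasserstein separation rate is $n^{-3/(2d)}$ (Do Ba et al., 2011; Lee et al., 2026). This rests on discrete closeness testing (Chan et al., 2014), whose unbalanced version is also known (Bhattacharya & Valiant, 2015; Diakonikolas & Kane, 2016). For binomial counts of a common depth $L$, the estimation rates $1/L$ and $(L\log n)^{-1/2}$ are due to Tian et al. (2017) and Vinayak et al. (2019). The closest testing result is that of Kania et al. (2025), who treat goodness of fit with two parts and a common depth.

With many parts and unequal depths, a new effect appears. A two-sample test must both detect a fine difference and learn where the common mass lies, and the second task can use much shallower libraries. Our contributions are as follows.

- We find the minimax separation for arbitrary distributions and arbitrary depths, with no logarithmic gap (Theorem 5.4).
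- We construct an optimal test from unbiased estimators of spherical kernels. Their variance bound holds uniformly over the closed simplex (Proposition 3.1).
- We show that the worst-case exponent of optimal rarefying is $6/7$ in every dimension, while rarefying to three depths loses only a constant (Theorem 6.1). Under a budget of reads, unequal depths are polynomially better than any common depth (Corollary 6.2).

## 2. Problem Setup

Let $d\ge1$ and $\Delta^d=\{x\in[0,1]^{d+1}:\sum_i x_i=1\}$.

**Assumption 2.1.** $P$ and $Q$ are Borel probability measures on $\Delta^d$. The compositions $X_1,\dots,X_m\sim P$ and $Y_1,\dots,Y_n\sim Q$ are independent and unobserved. Given them, we observe independent libraries
$$U_i\sim\mathrm{Mult}(L_i,X_i),\qquad V_j\sim\mathrm{Mult}(L'_j,Y_j).$$
The depths are fixed positive integers. We call their list $\mathbf L$ the *design*, and write $N=m+n$.

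Let $\rho(x,y)=|\sqrt x-\sqrt y|$, with coordinatewise square roots and the Euclidean norm. Throughout, fix
$$0<q\le1,\qquad q<d/4, \tag{1}$$
and let $W_q(P,Q)^q$ be the minimum of $\mathbb E\rho(X,Y)^q$ over couplings of $P$ and $Q$. The main case is $q=1$, $d\ge5$. We test
$$H_0:P=Q\qquad\text{against}\qquad H_1:W_q(P,Q)\ge\varepsilon .$$

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *minimax separation* $\varepsilon^*(\mathbf L)$ is the infimum of those $\varepsilon$ for which some test has level at most $\alpha$ on all of $H_0$ and power at least $1-\beta$ on all of $H_1$. It is at most $\sqrt2$, the diameter of the simplex.

The constants $c,C$, and those implicit in $\asymp$, depend only on $d,q,\alpha,\beta$ and may change between lines.

## 3. From Counts to Spherical Harmonics

### 3.1. Why $\Gamma$-Invariance Is Needed

Let $\sigma$ be the uniform probability measure on $\mathbb S^d$, let $\mathcal H_i$ be the spherical harmonics of degree $i$, and let $\Gamma$ be the group of coordinate sign changes. Li et al. (2023) introduced $\Gamma$-invariant harmonics for compositional data. Li, Reed & Kim (2026) observe that directly observed compositions can be tested without this symmetry.

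For counts the symmetry matters. A function of $x$ has an unbiased estimator from $\mathrm{Mult}(L,x)$ exactly when it is a polynomial of degree at most $L$. Under $u=\sqrt x$, these functions are the $\Gamma$-invariant elements of $\bigoplus_{i\le2L}\mathcal H_i$.

### 3.2. A Positive Kernel and Its Unbiased Estimator

For an integer $s\ge1$, let $\mathsf T_s$ be the Chebyshev polynomial and put
$$\kappa_s(z)=\frac{1-\mathsf T_s(z)/\mathsf T_s(1+s^{-2})}{1+s^2(1-z)} .$$
This is a polynomial of degree $s-1$. By convexity, $\mathsf T_s(1+s^{-2})\ge1+s^{-2}\mathsf T_s'(1)=2$. Hence, for unit vectors $u,v,a$,
$$\tfrac12\le\big(1+\tfrac12s^2|u-a|^2\big)\kappa_s(\langle u,a\rangle)\le\tfrac32,
\qquad
\kappa_s(\langle v,a\rangle)\le6(1+s^2|u-v|^2)\,\kappa_s(\langle u,a\rangle). \tag{2}$$
The second bound follows from the first and $1+(y+z)^2\le2(1+y^2)(1+z^2)$.

Set $r=d+1$. Let $K_s(u,a)$ be the multiple of $\kappa_s(\langle u,a\rangle)^r$ that has $\sigma$-integral one in $a$. By (2),
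$$K_s(u,a)\asymp s^d(1+s^2|u-a|^2)^{-r},\qquad\int|u-a|K_s(u,a)\,\sigma(da)\le C/s. \tag{3}$$
The symmetrized kernel
$$\phi_s(x,a)=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}K_s(\gamma\sqrt x,a)$$
is a probability density in $a$ and a polynomial in $x$ of degree at most $rs$. For a library $U$ of depth $L\ge rs$, define $\widehat\phi_s(U,a)$ by replacing each monomial $x^{\mathbf k}$ with $\prod_i(U^{(i)})_{[k_i]}/L_{[|\mathbf k|]}$. Here $U^{(i)}$ is the $i$th count, and brackets denote falling factorials. This estimator is unbiased for $\phi_s(x,a)$.

The value of a library at resolution $1/p$ will be measured by
$$\omega(p,L)=e^{-p^2/L}\,\mathbf 1\{p\le L\},\qquad p>0 .$$
It is nonincreasing in $p$ and nondecreasing in $L$.

**Proposition 3.1.** *Let $L\ge12rs$, $x\in\Delta^d$ and $U\sim\mathrm{Mult}(L,x)$. For every finite signed measure $\mu$ on $\mathbb S^d$,*
$$\mathbb E\Big(\int\widehat\phi_s(U,a)\,\mu(da)\Big)^2\le\frac{C}{\omega(12rs,L)}\Big(\int\phi_s(x,a)\,|\mu|(da)\Big)^2 .$$

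The proof is in Appendix A.2.

## 4. Spherical Discrepancies at Finite Levels

### 4.1. Effective Sample Sizes

Define
$$m(p)=\sum_i\omega(p,L_i),\qquad n(p)=\sum_j\omega(p,L_j'),$$
$$N(p)=m(p)+n(p),\qquad\underline n(p)=\min\{m(p),n(p)\}.$$

Let $\pi_s^P(a)=\int\phi_s(x,a)P(dx)$. For $p\ge12rs$ and a set $I$ of libraries from the first group, put
$$\widehat\pi_s^P=\frac1\Omega\sum_{i\in I}\omega(p,L_i)\,\widehat\phi_s(U_i,\cdot),\qquad\Omega=\sum_{i\in I}\omega(p,L_i), \tag{4}$$
omitting terms of weight zero. This estimator is unbiased. Apply Proposition 3.1 with a point mass, and with $\mu=g\sigma$ and Jensen's inequality. We obtain
$$\operatorname{Var}\widehat\pi^P_s(a)\le\frac{Cs^d}{\Omega}\pi_s^P(a),\qquad
\operatorname{Var}\int g\,\widehat\pi_s^P\,d\sigma\le\frac C\Omega\int g^2\pi_s^P\,d\sigma . \tag{5}$$
The same definitions and bounds apply to $Q$.

### 4.2. Combining the Levels

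Write $\delta_j=\pi^P_{2^j}-\pi^Q_{2^j}$.

**Lemma 4.1.** *For every integer $J\ge0$,*
$$W_q(P,Q)^q\le C2^{-Jq}+C\sum_{j=0}^J2^{-jq}\|\delta_j\|_{L^1(\sigma)} .$$

This is a polynomial version of the usual dyadic transport bound (see Weed & Bach, 2019). It is proved in Appendix A.3.

## 5. Local Studentization and the Minimax Rate

### 5.1. Two Resolutions

**Definition 5.1.** A pair $0<t\le p$ is *feasible* if
$$t^d\le N(t)\qquad\text{and}\qquad p^d\le t^{d/2}\,\underline n(p). \tag{6}$$
Let $p_*=p_*(\mathbf L)$ be the larger of $1$ and the supremum of $p$ over feasible pairs.

The first condition asks for one effective library, from either group, per cell of diameter $1/t$. The second says that both groups are large enough to be compared at resolution $1/p$ once the masses of those cells are roughly known.

We use two elementary facts.

**(F1)** If $(t,p)$ is feasible and $p\ge1$, we may take $t\ge p^{2/3}$. Indeed, a smaller $t$ forces $\underline n(p)\ge p^{2d/3}$, so $(p^{2/3},p)$ is feasible. When $p_*>1$, the supremum is therefore attained, by compactness and upper semicontinuity.

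**(F2)** If $t\le p$, $M\ge1$, $t^d\le MN(t/M)$ and $p^d\le Mt^{d/2}\underline n(p/M)$, then $(t/M^2,p/M^2)$ is feasible. This follows from monotonicity.

### 5.2. The Test

Suppose that $p_*$ exceeds a sufficiently large constant. Choose a feasible pair with $p=p_*$ and $t\ge p^{2/3}$. After exchanging the groups if necessary, $m(t)\ge t^d/2$. Put
$$J=\Big\lfloor\log_2\frac p{12r}\Big\rfloor,\qquad J_0=\Big\lfloor\log_2\frac t{12r}\Big\rfloor,\qquad v_j=2^{-(J-j)d/2}.$$

Sort each group by depth and deal its libraries cyclically into three folds. For $0\le j\le J$, use (4) as follows.

- Folds 1 and 2, with weights $\omega(p,\cdot)$, give independent estimators $\widehat\delta_j^{(1)}$ and $\widehat\delta_j^{(2)}$ of $\delta_j$.
- Fold 3 of the first group, with weights $\omega(t,\cdot)$, gives $w_j=1+|\widehat\pi^P_{2^{\min(j,J_0)}}|$.

The test rejects if
$$T_j:=\int\frac{\widehat\delta_j^{(1)}\,\widehat\delta_j^{(2)}}{w_j}\,d\sigma>\lambda\,(J-j+1)\,v_j\quad\text{for some }0\le j\le J. \tag{7}$$
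Division by $w_j$ plays the role of flattening in Diakonikolas & Kane (2016). Here the denominator may be estimated at a much coarser resolution than the numerator, which lets shallow libraries contribute.

**Proposition 5.2.** *For a suitable $\lambda=\lambda(d,\alpha)$, the test (7) has level at most $\alpha$ for every $P=Q$. Its power is at least $1-\beta$ whenever $W_q(P,Q)\ge C/p_*$.*

### 5.3. Optimality

**Proposition 5.3.** *For every design, $\varepsilon^*(\mathbf L)\ge c/p_*$.*

These propositions are proved in Appendices A.4 and A.5. When $p_*$ is bounded, the upper bound follows from $\varepsilon^*\le\sqrt2$. Together they give the main theorem.

**Theorem 5.4.** *Under Assumption 2.1 and (1), for all sample sizes and all depths,*
$$\boxed{\ \varepsilon^*(\mathbf L)\asymp1/p_*(\mathbf L).\ }$$

For a common depth the rate has a closed form, derived in Appendix A.6.

**Corollary 5.5.** *Let $m\ge n\ge1$, let all depths equal $L$, and put $p_\infty=\min\{n^2,n\sqrt m\}^{1/d}$. Then*
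$$\varepsilon^*\asymp\frac1L+\frac1{\sqrt{L\log(1+p_\infty^2/L)}} .$$

*Remark 5.6.* Theorem 5.4 also holds for the Euclidean ground metric. The upper bound transfers because $|x-y|\le2\rho(x,y)$, and the lower bound is proved with a Euclidean Lipschitz function. The stretching map $x\mapsto x/|x|$ is bi-Lipschitz on $\Delta^d$. Both embeddings considered by Li, Reed & Kim (2026) therefore have the same minimax rate.

## 6. The Price of Rarefying

### 6.1. One Depth and Three Depths

Subsampling $\ell$ reads without replacement from a $\mathrm{Mult}(L,x)$ library gives a $\mathrm{Mult}(\ell,x)$ library. For a finite set $S$ of depths, let $\mathbf L^S$ be the design in which each depth is rounded down to $S$ and libraries shallower than $\min S$ are discarded. The quantity
$$\varepsilon^{\rm rar}(\mathbf L)=\inf_{\ell\ge1}\varepsilon^*(\mathbf L^{\{\ell\}})$$
is the best separation achievable from one rarefied table, with the best depth and the best test.

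**Theorem 6.1.**

1. *For every design with $m,n\ge1$,*
$$\varepsilon^{\rm rar}(\mathbf L)\le C\sqrt{\log(2N)}\;\varepsilon^*(\mathbf L)^{6/7}.$$
2. *For every integer $u\ge3$ there is a design, with the same depths in both groups and $N\le4u^{6d+1}$, such that*
$$\varepsilon^*(\mathbf L)\le Cu^{-7}\qquad\text{and}\qquad\varepsilon^{\rm rar}(\mathbf L)\ge cu^{-6}.$$
3. *For every design there is a set $S$ of at most three depths with $\varepsilon^*(\mathbf L^S)\le C\varepsilon^*(\mathbf L)$. Two depths suffice if the groups have the same list of depths.*

Thus the exponent $6/7$ is sharp, and the loss occurs even when depth is unrelated to group membership.

### 6.2. Allocating a Budget of Reads

**Corollary 6.2.** *Among designs with at most $R\ge2$ reads in total,*
$$\min\varepsilon^*\asymp R^{-\frac{3d+4}{2(d+2)^2}},$$
*and two depths attain this rate. Among those designs with a common depth, the minimum is of the strictly larger order $R^{-3/(2d+6)}$.*

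Both results are proved in Appendix A.6.

## 7. Discussion

The difficulty of comparing compositional distributions from counts is governed by the two inequalities in (6). Deep libraries detect the difference between the groups, and shallow libraries can supply the studentization. A single rarefied table may be unable to do both at the optimal rate.

These are rate results for fixed $d$. We have not optimized the constants, and the threshold in (7) comes from a conservative moment bound. The model assumes multinomial reads and depths that carry no information about the compositions within a group. The case $q\ge d/4$, which includes $W_1$ for at most five parts, is not covered by the upper bound, because coarse levels can then dominate Lemma 4.1. Growing dimension also remains open.

# A. Appendix

## A.1. A Growth Bound for Trigonometric Polynomials

**Lemma A.1.** *Let $k\ge1$ be an integer. Suppose that a trigonometric polynomial $g$ of degree at most $ks$ satisfies $|g(\theta)|\le M(1+s^2\theta^2)^k$ on $\mathbb R$. Then $|g(iy)|\le Me^{3ks|y|}$ for all real $y$.*

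*Proof.* The function $g(z)e^{iksz}(1-isz)^{-2k}$ is analytic on the closed upper half-plane, tends to zero at infinity, and is bounded by $M$ on $\mathbb R$. For $y\ge0$, the maximum principle gives $|g(iy)|\le Me^{ksy}(1+sy)^{2k}\le Me^{3ksy}$. For $y<0$, apply this to $g(-z)$. ∎

## A.2. Proof of Proposition 3.1

Write $f=\int\phi_s(\cdot,a)\mu(da)$, $\widehat f=\int\widehat\phi_s(U,a)\mu(da)$ and $M=\int\phi_s(x,a)|\mu|(da)$.

### A.2.1. Reduction to a Complex Gaussian Average

We first expand $\widehat f$ in multivariate Kravchuk polynomials. Represent $U$ as the sum of independent reads $E_1,\dots,E_L$, each equal to the basis vector $\mathbf e_i$ with probability $x_i$.

Let $d'\le d$ be the dimension of the smallest face containing $x$. On its affine hull, choose affine coordinates $\ell_1,\dots,\ell_{d'}$ that vanish at $x$ and for which the variables $\ell_j(E_1)$ are orthonormal. On this hull, expand $f=\sum_{\mathbf k}f_{\mathbf k}\ell^{\mathbf k}$.

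A monomial $\ell^{\mathbf k}=\ell_{j_1}\cdots\ell_{j_k}$ has the unbiased estimator
$$\frac1{L_{[k]}}\sum_{i_1,\dots,i_k\text{ distinct}}\ell_{j_1}(E_{i_1})\cdots\ell_{j_k}(E_{i_k}),$$
which is a function of $U$. Unbiased estimators based on $U$ are unique on the face, because its multinomial probabilities are linearly independent polynomials. Hence $\widehat f$ is the corresponding linear combination of these estimators.

At $x$, the estimators are orthogonal, with second moments $\mathbf k!/L_{[|\mathbf k|]}$. Also $L_{[k]}/L^k\ge k!/k^k\ge e^{-k}$ for $k\le L$.

Let $\zeta\in\mathbb C^{d'}$ be standard complex Gaussian. Its monomials are orthogonal, with $\mathbb E|\zeta^{\mathbf k}|^2=\mathbf k!$. Define
$$x_i'=x_i\Big(1+\sqrt{e/L}\sum_j\zeta_j\ell_j(\mathbf e_i)\Big)$$
when $x_i>0$, and $x'_i=0$ otherwise. Then $\sum_ix_i'=1$ and $\ell_j(x')=\sqrt{e/L}\,\zeta_j$. Consequently,
$$\mathbb E\widehat f^{\,2}=\sum_{\mathbf k}\frac{f_{\mathbf k}^2\,\mathbf k!}{L_{[|\mathbf k|]}}\le\mathbb E|f(x')|^2,
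\qquad\sum_{i:x_i>0}\frac{|x_i'-x_i|^2}{x_i}=\frac eL|\zeta|^2=:\varrho^2. \tag{8}$$

### A.2.2. Bounding the Complex Extension

Let $u=\sqrt x$, and let $z_i$ be a square root of $x_i'$ with nonnegative real part. Since $|z_i+u_i|\ge u_i$, (8) gives $|z-u|\le\varrho$.

Because $\sum_iz_i^2=1$, we can write
$$z=v\cosh y+iw\sinh y$$
with real orthonormal $v,w$ and $y\ge0$. Here $y\le|\operatorname{Im}z|\le\varrho$. The vector $v$ is the projection of $\operatorname{Re}z$ onto the unit ball, so $|v-u|\le\varrho$.

The polynomial
$$F(z)=f(z_1^2,\dots,z_{d+1}^2)=\frac1{|\Gamma|}\sum_\gamma\int K_s(\gamma z,a)\,\mu(da)$$
has degree at most $rs$. By (2), $|F(v')|\le6^rM(1+s^2|v'-u|^2)^r$ for $v'\in\mathbb S^d$. Thus $g(\theta)=F(v\cos\theta+w\sin\theta)$ satisfies
$$|g(\theta)|\le CM(1+s^2\varrho^2)^r(1+s^2\theta^2)^r.$$
Lemma A.1 yields $|f(x')|=|g(iy)|\le CMe^{5rs\varrho}$. Finally,
$$\mathbb Ee^{10rs\varrho}\le e^{50er^2s^2/L}\,\mathbb Ee^{|\zeta|^2/2}\le2^de^{(12rs)^2/L}.$$
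Substitution in (8) completes the proof. ∎

## A.3. Proof of Lemma 4.1

Since $\rho^q$ is a metric, Kantorovich duality reduces the claim to bounding $\int f\,d(P-Q)$ when $|f(x)-f(y)|\le\rho(x,y)^q$. The function $F(u)=f(u_1^2,\dots,u_{d+1}^2)$ is $\Gamma$-invariant and satisfies $|F(u)-F(v)|\le|u-v|^q$.

Let $\mathcal K_s$ be the integral operator with kernel $K_s$. By (3), $\|F-\mathcal K_sF\|_\infty\le Cs^{-q}$. The function $\mathcal K_1F$ is constant. For $j\ge1$, the difference
$$G_j=\mathcal K_{2^j}F-\mathcal K_{2^{j-1}}F$$
is $\Gamma$-invariant, has degree at most $r2^j$, and satisfies $\|G_j\|_\infty\le C2^{-jq}$.

By the Funk–Hecke formula, $\mathcal K_s$ preserves $\bigoplus_{i\le D}\mathcal H_i$. Bernstein's inequality along great circles and (3) give $\|G-\mathcal K_sG\|_\infty\le C(D/s)\|G\|_\infty$ on this space. For a sufficiently large integer $j_0=j_0(d)$, a Neumann series therefore gives
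$$G_j=\mathcal K_{2^{j+j_0}}\widetilde G_j,\qquad\|\widetilde G_j\|_\infty\le2\|G_j\|_\infty .$$
Using the invariance of $G_j$,
$$\int G_j(\sqrt x)\,(P-Q)(dx)=\int\widetilde G_j\,\delta_{j+j_0}\,d\sigma\le C2^{-jq}\|\delta_{j+j_0}\|_1.$$
If $J>j_0$, sum over $1\le j\le J-j_0$ and bound the remainder $F-\mathcal K_{2^{J-j_0}}F$ uniformly. If $J\le j_0$, the claim is trivial. ∎

## A.4. Proof of Proposition 5.2

### A.4.1. The Studentizing Weights

The weights $\omega(s,L)$ lie in $[0,1]$ and are monotone in $L$. Each fold of the first group therefore has effective size at least $(m(s)-2)/3$ for every $s$, and similarly for the second group. Both $m(t)\ge t^d/2$ and $\underline n:=\underline n(p)\ge p^{d/2}$ are large. Thus (5) applies with $\Omega\ge t^d/12$ in fold 3, and with $\Omega\ge\underline n/6$ in folds 1 and 2.

Fix $j$, and write $s=2^j$, $s_0=2^{\min(j,J_0)}$ and $w=w_j$. Since $s/s_0\le2^{J-J_0}$, feasibility gives
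$$\frac{s^{d/2}}{\underline n}\le\frac{s^d}{s_0^{d/2}\,\underline n}\le Cv_j. \tag{9}$$

By (5), $\operatorname{Var}\widehat\pi^P_{s_0}(a)\le C\pi^P_{s_0}(a)$. It follows that $\mathbb E\int w\,d\sigma\le C$. Chebyshev's inequality also gives
$$\mathbb Ew(a)^{-2}\le\mathbb Ew(a)^{-1}\le\frac2{\pi^P_{s_0}(a)}+\mathbb P\Big(\widehat\pi^P_{s_0}(a)<\tfrac12\pi^P_{s_0}(a)\Big)\le\frac C{\pi^P_{s_0}(a)}.$$
By (3), $\pi_s^P\le C(s/s_0)^d\pi_{s_0}^P$. Since $\pi_s^P$ integrates to one, (9) shows that
$$Z_j:=\frac{s^d}{\underline n^2}\int\frac{(\pi^P_s)^2}{w^2}\,d\sigma\qquad\text{satisfies}\qquad\mathbb EZ_j\le Cv_j^2. \tag{10}$$

### A.4.2. The Variance Component

Condition on fold 3. Let $\Sigma_i$ be the covariance operator of $\widehat\delta_j^{(i)}/\sqrt w$ on $L^2(\sigma)$, which has finite rank. Put $\bar\pi=\pi_s^P+\pi_s^Q$ and $S_j=\int\delta_j^2/w\,d\sigma$.

By (5), $\Sigma_i$ is dominated in the positive semidefinite order by multiplication with $C\bar\pi/(\underline nw)$. Its kernel on the diagonal is at most $Cs^d\bar\pi/(\underline nw)$. Since $0\preceq\Sigma\preceq M$ implies $\operatorname{tr}\Sigma^2\le\operatorname{tr}(M\Sigma)$,
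$$\operatorname{tr}\Sigma_i^2\le\frac{Cs^d}{\underline n^2}\int\frac{\bar\pi^2}{w^2}\,d\sigma\le C(Z_j+v_j^2S_j)=:H_j^2.$$
The last inequality uses $\bar\pi\le2\pi_s^P+|\delta_j|$, $w\ge1$ and (9). Independence of the folds now gives
$$\mathbb E(T_j\mid\text{fold }3)=S_j,\qquad\operatorname{Var}(T_j\mid\text{fold }3)\le H_j^2+2H_jS_j. \tag{11}$$

### A.4.3. Level and Power

If $P=Q$, then $S_j=0$, and (10) and (11) give $\mathbb ET_j^2\le Cv_j^2$. The level is at most $C\lambda^{-2}\sum_{k\ge1}k^{-2}$, which is at most $\alpha$ for a suitable $\lambda$.

Now suppose that, for some $j$ and a large constant $\Lambda$,
$$\|\delta_j\|_1^2\ge\Lambda(J-j+1)v_j. \tag{12}$$
By Markov's inequality, with probability at least $1-\beta/2$ we have both $\int w_j\,d\sigma\le C$ and $Z_j\le Cv_j^2$. On this event, Cauchy–Schwarz gives $S_j\ge c\Lambda(J-j+1)v_j$. Since $v_j\le1$,
$$H_j^2/S_j^2\le C(\Lambda^{-2}+\Lambda^{-1}).$$
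For large $\Lambda$, (11) shows that $T_j\ge S_j/2>\lambda(J-j+1)v_j$ with conditional probability at least $1-\beta/2$. The power is therefore at least $1-\beta$.

If (12) fails for every $j$, then Lemma 4.1 and $q<d/4$ give
$$W_q(P,Q)^q\le C2^{-Jq}\Big(1+\sum_{k\ge0}\sqrt{k+1}\,2^{k(q-d/4)}\Big)\le Cp_*^{-q}.$$
This proves the proposition. ∎

## A.5. Proof of Proposition 5.3

We conceal a diffuse perturbation behind heavy components shared by both groups. This idea comes from discrete closeness testing (Batu et al., 2000; Valiant, 2011; Diakonikolas & Kane, 2016). Here the perturbation and the heavy components must also be hidden from shallow libraries, at two different frequencies.

### A.5.1. What a Library Cannot Resolve

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with Haar probability measure $d\theta$. Map it into $\Delta^d$ by
$$x_j(\theta)=\frac{2+\cos\theta_j}{4d}\quad(j\le d),\qquad x_{d+1}(\theta)=1-\sum_{j\le d}x_j(\theta).$$
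Every coordinate is at least $1/(4d)$. Let $B_L(\mathbf c\mid\theta)$ be the $\mathrm{Mult}(L,x(\theta))$ probability of $\mathbf c$. Write $B_L\nu$ for the law of the library when $\theta\sim\nu$.

Replacing $\theta_j$ by $\theta_j+iy$ changes the real part of each coordinate by at most $(\cosh y-1)/(4d)$, and its imaginary part by at most $|\sinh y|/(4d)$. Its squared modulus therefore grows by a factor of at most $\cosh^2y+\sinh^2y\le e^{2y^2}$.

Hence $B=B_L(\mathbf c\mid\cdot)$ is a nonnegative trigonometric polynomial, of degree at most $L$ in each variable, with
$$|B(\theta+iy\mathbf e_j)|\le e^{Ly^2}B(\theta)\qquad(y\in\mathbb R,\ j\le d). \tag{13}$$
Let $\mathcal C_L$ be the class of functions with these properties. It is closed under translations and mixtures.

Let $F_s$ be the probability density proportional to $\prod_j\kappa_s(\cos\theta_j)$. By (2) and Lemma A.1,
$$F_s(\theta)\asymp\prod_j\frac s{1+s^2\theta_j^2}\ \text{ on }[-\pi,\pi]^d,\qquad|F_s(\theta+iy\mathbf e_j)|\le6e^{3s|y|}F_s(\theta). \tag{14}$$
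Let $\mathcal G_s\subset\mathbb T^d$ be the grid through the origin with spacing $2\pi/(6s)$.

**Lemma A.2.** *There is a constant $C_1=C_1(d)$ such that the following holds with $\eta(s,L)=\min\{1,C_1\omega(s,L)\}$. If $B\in\mathcal C_L$, $a,\xi\in\mathbb T^d$ and $G=F_s(\cdot-a)B$, then each of*
$$\int(1\pm\cos(6s\theta_1))G(\theta)\,d\theta\qquad\text{and}\qquad\frac1{(6s)^d}\sum_{\theta\in\xi+\mathcal G_s}G(\theta)$$
*is at least $(1-\eta(s,L))\int G$.*

*Proof.* Each quantity is nonnegative. It differs from $\int G$ by at most $\sum_{\mathbf k\ne0}|\widehat G(6s\mathbf k)|$, where $\widehat G$ denotes Fourier coefficients. If $L<s$, these coefficients vanish. If $L>s^2$, then $\eta=1$ provided that $C_1\ge e$.

Otherwise $s\le L\le s^2$. Put $k=|\mathbf k|_\infty\ge1$, and shift the contour by $y=3sk/(2L)$ in a coordinate attaining this norm. By (13) and (14),
$$|\widehat G(6s\mathbf k)|\le6e^{Ly^2+3sy-6sky}\int G\le6e^{-s^2k^2/L}\int G .$$
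Since $s^2/L\ge1$, the sum over $\mathbf k\neq0$ is at most $Ce^{-s^2/L}\int G$. ∎

### A.5.2. The Priors

Let $t$ and $p$ be positive integers with $t$ dividing $p$, to be chosen in A.5.6. By symmetry, assume that $n(p)=\underline n(p)$. Put
$$k=(6p)^d,\qquad h=(6t)^d,\qquad b=k/h.$$
Divide $\mathcal G_p$ into the $h$ blocks
$$\mathcal B_A=\mathcal G_p\cap\big(A+[0,2\pi/(6t))^d\big),\qquad A\in\mathcal G_t,$$
each of size $b$. For $a\in\mathcal G_p$ and $\xi\in\mathcal B_A$, define
$$\nu_a=F_p(\theta-a)\,d\theta,\qquad\nu_{a,\pm}=(1\pm\cos(6p\theta_1))\,\nu_a,\qquad
\mu_\xi=\frac1h\sum_{a\in\xi+\mathcal G_t}F_t(a-A)\,\nu_a .$$
These are probability measures, because $F_s$ has degree less than $6s$ in each variable.

By (14), the coefficient of $\nu_\xi$ in $\mu_\xi$ is at least a constant $\tau=\tau(d)\in(0,1/2]$. Thus
$$\mu_\xi=\tau\nu_\xi+(1-\tau)\chi_\xi$$
for a probability measure $\chi_\xi$.

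Draw independent probability vectors $\Pi_A\sim\mathrm{Dirichlet}(1/b,\dots,1/b)$ on the blocks, and independent fair signs $\epsilon_a$. Set
$$H=\frac1h\sum_A\sum_{\xi\in\mathcal B_A}\Pi_A(\xi)\mu_\xi,\qquad
P=\frac H2+\frac1{2k}\sum_a\nu_a,\qquad
Q=\frac H2+\frac1{2k}\sum_a\nu_{a,\epsilon_a}.$$
We identify these measures with their images in $\Delta^d$. The null prior uses the pair $(P,P)$, and the alternative prior uses $(P,Q)$.

### A.5.3. Separation

Let $\mathcal A=\mathcal G_p\cap[\pi/3,2\pi/3]^d$, which has $(p+1)^d$ points. For $a\in\mathcal A$ and $\theta\in[-\pi,\pi]^d$, let
$$\psi_a(\theta)=\Big(1-6p\max_j\big||\theta_j|-a_j\big|\Big)_+ .$$
These functions have disjoint supports, on which $\cos(6p\theta_1)\ge\cos1>1/2$.

Since $|\theta_j|=\arccos(4dx_j-2)$, the sum $g=\sum_{a\in\mathcal A}\epsilon_a\psi_a$ is a function of $x(\theta)$. It is bounded by one. It is $Cp$-Lipschitz in $x$, because on its support each $|\theta_j|$ stays a fixed distance from $0$ and $\pi$. Hence $|g(x)-g(y)|\le Cp^q|x-y|^q$, and
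$$W_q(P,Q)^q\ge cp^{-q}\int g\,d(Q-P).$$

Write $M_{aa'}=\int\psi_a\cos(6p\theta_1)\,d\nu_{a'}$. Then
$$\int g\,d(Q-P)=\frac1{2k}\sum_{a\in\mathcal A}\sum_{a'\in\mathcal G_p}\epsilon_a\epsilon_{a'}M_{aa'}.$$
By (14), $M_{aa}\ge c$, so the mean is bounded below by a positive constant. Disjointness of the supports gives $\sum_a|M_{aa'}|\le1$. Thus $\sum_{a,a'}M_{aa'}^2\le k$, and the variance is at most $1/(2k)$. By Chebyshev's inequality,
$$\mathbb P\big(W_q(P,Q)\ge c/p\big)\ge1-C/k. \tag{15}$$

### A.5.4. Reduction to a Discrete Experiment

Apply the first bound of Lemma A.2 with $s=p$. Apply the second with $s=t$ to the function $a\mapsto B_L\nu_a(\mathbf c)$, which is defined on all of $\mathbb T^d$ and belongs to $\mathcal C_L$. Both bounds hold for every count vector $\mathbf c$, so
$$\begin{aligned}
B_L\nu_{a,\pm}&=(1-\eta(p,L))\,B_L\nu_a+\eta(p,L)\,R_{L,a,\pm},\\
B_L\mu_\xi&=(1-\eta(t,L))\,R^0_{L,A}+\eta(t,L)\,R^1_{L,\xi}\qquad(\xi\in\mathcal B_A).
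\end{aligned} \tag{16}$$
Here $R^0_{L,A}=\int F_t(a-A)B_L\nu_a\,da$. All the $R$'s are probability laws that do not depend on $(\Pi,\epsilon)$ or on the hypothesis.

A latent point can be generated by choosing a uniform block $A$ and then one of three origins.

- *Light*, with probability $1/2$: draw $\xi$ uniformly from $\mathcal B_A$, then $\theta\sim\nu_{\xi,\varsigma}$. The sign $\varsigma$ equals $\epsilon_\xi$ in the second group under the alternative. Otherwise it is a fresh fair sign.
- *Heavy*, with probability $\tau/2$: draw $\xi\sim\Pi_A$, then $\theta\sim\nu_{\xi,\varsigma}$ with a fresh fair sign.
- *Residual*, with probability $(1-\tau)/2$: draw $\xi\sim\Pi_A$, then $\theta\sim\chi_\xi$.

Consider a library of depth $L$ in the second group, and write $\eta=\eta(p,L)$. By the first line of (16), it can be drawn from $B_LP$ with probability $1-\eta$. With the remaining probability, it is drawn from $R_{L,\xi,\varsigma}$ if its origin is light or heavy, and from $B_L\chi_\xi$ if its origin is residual. For the first group the same description holds with $\eta=0$.

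By the second line of (16), a draw from $B_LP$ can be made from $R^1_{L,\xi}$, with $\xi\sim\Pi_A$, with probability $\eta(t,L)/2$. Otherwise it is made from a fixed law.

Consequently, the data can be simulated, by the same rule under both hypotheses, from observations of three types.

- An *active* observation has probability $\eta(1+\tau)/2$ and reports $(A,\xi,\varsigma)$. Its origin is heavy with probability $\tau/(1+\tau)$ and light otherwise. The origin is not reported.
- A *probe* has probability $\eta(1-\tau)/2+(1-\eta)\eta(t,L)/2$ and reports $(A,\xi)$ with $\xi\sim\Pi_A$.
- A *blank* has the remaining probability and reports nothing.

Types and blocks are independent across libraries and independent of $(\Pi,\epsilon)$. They have the same law under both hypotheses. The expected number of active observations is at most $C_1\underline n(p)$. Since $t\le p$, the expected number of non-blank observations is at most $2C_1N(t)$.

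Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of these discrete observations, averaged over the null and alternative priors.

### A.5.5. Indistinguishability

**Lemma A.3.**
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\frac{C\,\underline n(p)^2}{p^d},\qquad
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{C\,\underline n(p)^2\,t^d}{p^{2d}}\exp\Big(\frac{CN(t)}{t^d}\Big).$$

*Proof.* The origins and the locations $\xi$ have the same joint law under both hypotheses. Call it a *collision* if two active observations of light origin have the same location. In the absence of a collision, the reported signs are conditionally independent and fair under both hypotheses. A collision has probability at most $C\underline n(p)^2/k$, which proves the first bound.

For the second bound, condition on all types and blocks. The blocks are then independent under each hypothesis. Consider a block with $a$ active observations and $z$ non-blank observations in total. Let $\vartheta$ be the probability of a collision in this block, conditional on its $z$ locations.

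Given the locations, the signs are uniform on $\{\pm\}^a$ under $\mathbb P_0$. Under $\mathbb P_1$, their law is a mixture with weight $1-\vartheta$ on the uniform law. The conditional $\chi^2$ divergence, and hence the conditional KL divergence, is at most $2^a\vartheta^2$.

A union bound gives
$$\mathbb E\vartheta\le\binom a2\frac1b. \tag{17}$$
We also need a uniform bound on $\vartheta$. Fix two active observations and a location $\xi$, and condition on the origins and locations of all the other observations. The probability that both are light and located at $\xi$ is $(1+\tau)^{-2}b^{-2}$.

Suppose that $S\le z-2$ of the other locations were drawn from $\Pi_A$, and that $S_\xi$ of these equal $\xi$. By Dirichlet conjugacy, the probability that both are heavy and located at $\xi$ is
$$\frac{\tau^2}{(1+\tau)^2}\,\frac{(S_\xi+1/b)(S_\xi+1+1/b)}{(S+1)(S+2)}\ge\frac{\tau^2}{(1+\tau)^2\,b\,z^2}.$$
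Given that their locations coincide, the probability that both are light is therefore at most $z^2/(\tau^2b)$. Averaging over the other origins and summing over pairs gives
$$\vartheta\le\binom a2\frac{z^2}{\tau^2b}. \tag{18}$$

By (17) and (18), the block contributes at most
$$2^a\binom a2^2\frac{z^2}{\tau^2b^2}\le\frac C{b^2}\binom a2 3^z$$
to the KL divergence. Expand $\binom a2$ as a sum over pairs of libraries. Independence of types and blocks gives
$$\mathbb E\Big[\binom a2 3^z\Big]\le\frac92\Big(\frac{C_1\underline n(p)}h\Big)^2\exp\Big(\frac{4C_1N(t)}h\Big).$$
Summing over the $h$ blocks and using $b=k/h$ proves the second bound. ∎

### A.5.6. Concluding Proposition 5.3

Let $t_*=\sup\{s>0:s^d\le N(s)\}$, with $t_*=0$ if this set is empty. A positive supremum is attained. Put $p_1=2p_*\ge2$, so that no pair with second coordinate $p_1$ is feasible. Let $D$ be a large integer.

*Case 1: $t_*\ge p_1$.* The pair $(p_1,p_1)$ satisfies the first condition in (6), so $\underline n(p_1)<p_1^{d/2}$. Take $t=p=D\lceil p_1\rceil$. Lemma A.3 gives $\mathrm{TV}\le CD^{-d}$.

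*Case 2: $t_*<p_1$.* Take $t=\lfloor t_*\rfloor+1$ and $p=Dt\lceil p_1/t\rceil$. Then $N(t)<t^d$ and $Dp_1\le p\le3Dp_1$. Moreover,
$$\underline n(p_1)\,t^{d/2}\le2^{d/2}p_1^d.$$
If $t_*\ge1$, this holds because $(t_*,p_1)$ is infeasible and $t\le2t_*$. If $t_*<1$, it holds because $t=1$ and $\underline n(p_1)\le N(1)<1$. Lemma A.3 and Pinsker's inequality again give $\mathrm{TV}\le CD^{-d}$.

In both cases $p\le6Dp_*$ and $k\ge D^d$. Suppose that a test has level $\alpha$ and power $1-\beta$ at the separation $c/p$ in (15). Averaging over the priors and using the simulation in A.5.4 gives
$$1-\alpha-\beta\le\mathrm{TV}(\mathbb P_0,\mathbb P_1)+C/k\le CD^{-d}.$$
This is false for a sufficiently large constant $D$. ∎

## A.6. Proofs of the Consequences

### A.6.1. Proof of Corollary 5.5

A feasible pair satisfies $p\le L$ and $t^d\le\min\{p^d,2m\}$. Hence $p^de^{p^2/L}\le\sqrt2\,p_\infty^d$.

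Conversely, suppose that $p\le L$ and $p^de^{2p^2/L}\le p_\infty^d$. Then $t=\min\{p,(me^{-p^2/L})^{1/d}\}$ gives a feasible pair.

For fixed $c>0$, the solution of $ye^{cy}=x$ satisfies $y\asymp\log(1+x)$ uniformly in $x>0$. Taking $y=p^2/L$ gives
$$p_*\asymp\min\Big\{L,\sqrt{L\log(1+p_\infty^2/L)}\Big\},$$
and Theorem 5.4 applies. ∎

In particular, a design with common depth $L$ satisfies
$$c\min\{p_\infty,\sqrt L\}\le p_*\le C\min\Big\{p_\infty,\sqrt{L\log(1+p_\infty^2)}\Big\}. \tag{19}$$

### A.6.2. Proof of Theorem 6.1

Parts 1 and 3 are trivial if $p_*=1$. Otherwise, choose for these parts a feasible pair with $p=p_*$ and $p^{2/3}\le t\le p$.

*Part 1.* Put $\Lambda=\log(2N)\ge1$. Libraries of depth less than $s^2/\Lambda$ contribute at most $1/2$ in total to $N(s)$.

Rarefying to $\lceil p^2/\Lambda\rceil$ therefore leaves at least $p^dt^{-d/2}/2$ libraries in each group. Since $p^{3/2}t^{-3/4}\le p$, (19) shows that the resulting design has
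$$p_*\ge c\,p^{3/2}t^{-3/4}/\sqrt\Lambda .$$

Rarefying to $\lceil t^2/\Lambda\rceil$ leaves at least $p^dt^{-d/2}/2\ge t^{d/2}/2$ libraries in each group, and at least $t^d/2$ in total. By (19), this design has $p_*\ge ct/\sqrt\Lambda$.

The claim follows from Theorem 5.4 and
$$\max\{t,\;p^{3/2}t^{-3/4}\}\ge t^{3/7}(p^{3/2}t^{-3/4})^{4/7}=p^{6/7}.$$

*Part 2.* Give each group $u^{4d}$ libraries of depth $u^{14}$, and $u^{6d+1}$ libraries of depth $\ell_0=\lceil u^{12}/\log u\rceil$. Then
$$N(u^6)\ge u^{6d},\qquad\underline n(u^7)\ge u^{4d}/e.$$
Thus $(u^6,u^7/e)$ is feasible, and $\varepsilon^*\le Cu^{-7}$.

Rarefying to a depth $\ell>\ell_0$ leaves either no libraries, in which case $p_*=1$, or only the deep ones, in which case $p_\infty=u^6$. Rarefying to $\ell\le\ell_0$ gives $\ell\log(1+p_\infty^2)\le C\ell_0\log u\le Cu^{12}$. By (19), every rarefied design has $p_*\le Cu^6$.

*Part 3.* Fix $s>0$ and any list of depths $L_{(1)}\ge L_{(2)}\ge\cdots$. Let $Z=\max_i i\,\omega(s/2,L_{(i)})$. Since $\omega(s,L)\le\omega(s/2,L)^2$,
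$$\sum_i\omega(s,L_{(i)})\le\sum_i\min\{1,Z/i\}^2\le2Z.$$
If $S$ contains a depth attaining $Z$, the rounded list therefore has an effective size at $s/2$ that is at least half the original effective size at $s$.

Apply this to each group with $s=p$, and to the pooled list with $s=t$. Let $S$ consist of the three resulting depths. By (F2), $p_*(\mathbf L^S)\ge p/4$. If the groups have the same list, the first two depths may be taken equal. ∎

### A.6.3. Proof of Corollary 6.2

We may assume that $R$ is large. Since $\omega(s,L)\le L/s^2$, we have $N(s)\le R/s^2$. Every feasible pair therefore satisfies $t^{d+2}\le R$ and $p^{d+2}\le Rt^{d/2}$. Hence
$$t\le\bar t:=R^{1/(d+2)},\qquad p\le\bar p:=R^{(3d+4)/(2(d+2)^2)}.$$
In each group, spend a quarter of the budget, up to rounding, on each of the depths $\lceil\bar t^2\rceil$ and $\lceil\bar p^2\rceil$. Then $(\bar t,\bar p)$ satisfies (6) up to constants, and (F2) gives $p_*\ge c\bar p$.

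With a common depth $L$, feasibility implies
$$p^d\le N^{3/2}e^{-p^2/L}\le(NL)^{3/2}p^{-3}\le R^{3/2}p^{-3}.$$
Thus $p_*\le R^{3/(2d+6)}$. By (19), this order is attained with $L\asymp R^{3/(d+3)}$ and $m=n\asymp R/L$.

Finally, the first exponent is strictly larger than the second, because $(3d+4)(d+3)-3(d+2)^2=d>0$. ∎
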